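# Efficient Loss-Diminished Inference for Rank-based Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems are often trained by repeatedly finding the ranking that maximizes the model score plus a multiple of a loss, such as the average precision (AP) loss. When the multiple is positive, the quicksort flavored algorithm of Mohapatra et al. does this in near-linear time for every QS-suitable loss. Direct loss minimization and some ramp losses also call for a negative multiple. That algorithm then fails, and the best known method for AP is a quadratic dynamic program. We ask whether reversing the sign really makes inference harder. For general QS-suitable losses we prove that it does: quadratically many evaluations of the loss are necessary. For AP we prove that it essentially does not. We give an exact deterministic algorithm that takes $O(n^{1+\varepsilon})$ time on $n$ samples, for every fixed $\varepsilon>0$. It applies, with either sign, to a class of losses that also contains the normalized discounted cumulative gain (NDCG).

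## 1 Introduction

A retrieval system ranks $P$ positive and $N$ negative samples by their scores. Since AP and NDCG are not differentiable, several training methods take their update direction from the ranking that maximizes $F+\lambda\Delta$. Here $F$ is the score of the ranking and $\Delta$ is its loss.

The case $\lambda>0$ is *loss-augmented inference*. Yue et al. [2] and Chakrabarti et al. [3] gave quadratic algorithms for it. Mohapatra et al. [1] reduced the time to $O(N\log P)$ for $N>P$, for all losses in a class that they call QS-suitable. They remark that their speed-up carries over to direct loss minimization.

However, direct loss minimization has two updates, and the one that moves towards a better ranking uses $\lambda<0$. McAllester et al. [4] obtained their better results with this update, although Song et al. [5] prefer the other for deep networks. Some of the ramp losses of Gimpel and Smith [6] also need $\lambda<0$. Adapting their terminology, we call this case *loss-diminished inference*. Song et al. observed that the greedy argument of [2] does not cover it, and gave an $O(PN)$ dynamic program for AP. To our knowledge, that bound has not been improved.

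We make three contributions. First, we show that QS-suitability does not help when $\lambda<0$: any algorithm needs $\Omega(PN)$ evaluations of the loss. Second, we identify a different property, being *piecewise Monge*, which AP and NDCG both have and which survives a change of sign. Third, we solve the inference problem exactly for all such losses in time $O(n\log n+nm^{\varepsilon})$, where $n=P+N$ and $m=\min(P,N)$.

Some of our tools are classical. Path weights between the sides of a grid form Monge matrices [7], whose maxima can be found by monotone search [8]. Our deletion of non-concave points extends the pooling arguments of isotonic regression [9] and of scheduling chains of jobs [10]. The main new step is to search these matrices in almost-linear time without constructing them or visiting the whole grid.

## 2 Background

### 2.1 The Ranking Framework

**Input.** We are given the scores $s_1^+\ge\dots\ge s_P^+$ of the positive samples, the scores $s_1^-\ge\dots\ge s_N^-$ of the negative samples, and a real number $\lambda$. Sorting is included in our time bounds. As in [1, 5], arithmetic operations and comparisons have unit cost.

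**Inference.** For a ranking $\mathbf R$, let $\mathbf R_{ij}=1$ if positive $i$ precedes negative $j$, and $\mathbf R_{ij}=-1$ otherwise. We wish to find

$$\operatorname*{argmax}_{\mathbf R}\ F(\mathbf R)+\lambda\Delta(\mathbf R),\qquad F(\mathbf R)=\frac1{PN}\sum_{i,j}\mathbf R_{ij}(s_i^+-s_j^-).\tag{1}$$

**Output.** Our losses depend only on which positions hold positive samples. Once these positions are fixed, $F$ is maximized by listing each class in descending order of score [2, 5]. It therefore suffices to find the *heights* $0\le h_1\le\dots\le h_P\le N$, where $h_i$ counts the negatives ahead of positive $i$.

### 2.2 Loss Functions

**Notation.** Let $r_j$ be one plus the number of positives ahead of negative $j$. A loss is QS-suitable [1] if it meets three conditions.

- (C1) It has the form $\Delta=\sum_j\delta_j(r_j)$.
- (C2) The *swap cost* $w_{ij}=\delta_j(i)-\delta_j(i+1)$ is nonincreasing in $j$.
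- (C3) Each $w_{ij}$ can be evaluated in constant time.

Under (C1), the objective in (1) equals a constant plus

$$\sum_{i=1}^P\sum_{j\le h_i}g_{ij},\qquad g_{ij}=\frac{2(s_j^--s_i^+)}{PN}+\lambda w_{ij}.\tag{2}$$

**AP Loss.** Here
$$\Delta_{AP}=1-\frac1P\sum_i\frac{i}{i+h_i},\qquad w_{ij}=\frac{i}{P(i+j)(i+j-1)}.$$

**NDCG Loss.** With $D(t)=1/\log_2(1+t)$ and $D_*=\sum_{t\le P}D(t)$,
$$\Delta_{NDCG}=1-\frac1{D_*}\sum_iD(i+h_i),\qquad w_{ij}=\frac{D(i+j-1)-D(i+j)}{D_*}.$$

For $\lambda\ge0$, condition (C2) makes $g_{ij}$ nonincreasing in $j$. This is why the algorithm of [1] may place each negative independently. For $\lambda<0$ it may not. For example, take AP with $\lambda=-1$, $s^+=(0)$ and $s^-=(\frac13,\frac14)$. Then $g_{11}=-\frac16$ and $g_{12}=\frac1{12}$. Independent placement moves only the second negative ahead of the positive, which corresponds to no height $h_1$.

## 3 Optimization on Monge Grids

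We first describe the losses that we can handle. We then state three observations and build the algorithm from them. Proofs not given here are in the Appendix.

### 3.1 Piecewise Monge Loss Functions

Since we maximize, we call a matrix $A$ *Monge* if
$$A(u,v)+A(u',v')\ge A(u,v')+A(u',v)\quad\text{for all }u<u',\ v<v'.$$
It suffices to check adjacent rows and columns. A loss satisfying (C1) is *piecewise Monge* if it meets two further conditions.

- (M1) For each power of two $s\le n$, cut $w$ into aligned $s\times s$ blocks. For all but $O(n/s)$ blocks, a constant-time test certifies that $w$ is Monge on the block, or that $-w$ is.
- (M2) After $O(n)$ preprocessing, $K(x,y)=\sum_{i\le x,\,j\le y}w_{ij}$ can be evaluated in constant time.

**Proposition 1.** *Both $\Delta_{AP}$ and $\Delta_{NDCG}$ are piecewise Monge. For $\Delta_{NDCG}$, the entire matrix $w$ is Monge.*

The scores cancel from the Monge inequality for $g$. Hence $g$ or $-g$ is Monge on every certified block, for all scores and all $\lambda$.

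### 3.2 Key Observations

**Grids.** A *grid* consists of abscissae $X=\{x_0<\dots<x_p\}$, *levels* $Y=\{y_0<\dots<y_q\}$, and a function $H$ on $X\times Y$ that can be evaluated in constant time. Its size is $\nu=|X|+|Y|$. *Column* $i$ is the gap between $x_{i-1}$ and $x_i$.

Paths move right or up. Vertical edges have weight zero, and crossing column $i$ at level $y$ has weight
$$C_i(y)=H(x_i,y)-H(x_{i-1},y).$$
A path is determined by its endpoints and by its nondecreasing heights in the columns that it crosses. Let $W(s,t)$ be the largest weight of a path from $s$ to $t$. An optimal path is *highest* if it has the largest sum of heights among optimal paths. With $H(x,y)=\sum_{i\le x,j\le y}g_{ij}$, problem (2) asks for an optimal path from $(0,0)$ to $(P,N)$.

Put $c_i=C_i/(x_i-x_{i-1})$. The slopes of the functions $c_i$ between consecutive levels form the *density matrix*, which for (2) is $g$. The grid is *Monge* if this matrix is Monge, that is, if every $c_{i+1}-c_i$ is convex on $Y$. Deleting levels or abscissae only averages or removes adjacent rows or columns of densities. Subgrids of a Monge grid are therefore Monge.

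**Symmetries.** The *reflection* $H^*(-y,-x)=H(x,y)$, with paths reversed, preserves the Monge property. It exchanges the left side with the top, and the bottom with the right side. The *transposition* $H'(y,x)=-H(x,y)$ transposes and negates the density matrix. The increments of $H$ along a path from $s$ to $t$ sum to $H(t)-H(s)$, so both maps change its weight by exactly $H(s)-H(t)$. In particular, they preserve optimal paths.

In the rest of this subsection and in the next, grids are Monge.

**Contact levels.** Let $J$ be a set of levels. Call $y\in J$ a *contact level of column $i$ on $J$* if some affine function is at least $c_i$ on $J$ and equals it at $y$. Write $Z_J(i)$ for the set of these levels. It contains both ends of $J$. Since $c_i-c_{i+1}$ is concave,
$$Z_J(i+1)\subseteq Z_J(i).\tag{3}$$

The first observation lets us discard levels.

**Observation 1.** *Let $J$ be an interval of levels, and let $z<z'$ be consecutive in $Z_J(a)$. Suppose that an optimal path crosses only columns $i\ge a$, starts at height at most $z$, and ends at height at least $z'$. Then it has no horizontal edge strictly between levels $z$ and $z'$.*

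The second splits the problem at a level. Fix a range of columns. For a set $Q$ of levels, let $\Gamma(Q)$ be the maximum of $\sum_i\big(C_i(h_i)-C_i(\min Q)\big)$ over nondecreasing heights in $Q$.

**Observation 2.** *If $y$ is a contact level on $Q$ of every column in the range, then $\Gamma(Q)=\Gamma(Q_{\le y})+\Gamma(Q_{\ge y})$.*

When every level qualifies, this is the independent placement of negatives used in [1, 2]. The third observation relates different paths from the left side to the top.

**Observation 3.** *Let $s=(x_0,y)$ and $t=(x,y_q)$. Let $s'$ be on the left side, not above $s$, and let $t'$ be on the top side, not left of $t$. Then*
$$W(s',t')=\max\{\,W(s',t)+W(s,t')-W(s,t),\ \ W_c(s',t')\,\},\tag{4}$$
*where $W_c$ is the best weight of a path that meets the corner region $[x,\infty)\times(-\infty,y]$.*

### 3.3 Divide and Conquer

We write $\tilde O$ to hide powers of $\log\nu$. Paths from one source to the top side can be found by a single sweep.

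**Lemma 2.** *Let $s$ be the lower-left corner. In $O(\nu\log^2\nu)$ time we can compute $W(s,t)$ for all $t$ on the top side, and an optimal path to any one such $t$.*

This settles NDCG. It does not settle AP, where the direction of the Monge inequality changes along a line that a path can cross many times. For AP we need paths between arbitrary boundary points of a block.

Order the points on each side of the grid by $x-y$. The values of $W$ from an entry side (left or bottom) to an exit side (top or right) form a *passage matrix*. All four passage matrices are Monge. Indeed, for $s<s'$ and $t<t'$, paths from $s$ to $t'$ and from $s'$ to $t$ meet, and their tails can be exchanged. Appendix C fills in the entries for which no path exists.

A *batch* is a list of matrix entries that is nondecreasing in both indices. A batch of a passage matrix has $O(\nu)$ distinct entries. All matrix products below are $(\max,+)$ products.

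**Lemma 3.** *Let $A_1,\dots,A_L$ be Monge matrices of dimensions at most $\nu$.*

*(a) The product of a vector with $A_1$, together with its maximizers, can be computed from $O(\log\nu)$ batches of $A_1$.*

*(b) A batch of $A_1\cdots A_L$ can be computed from $O(\log^2\nu)$ batches of each factor.*

*The additional time is $\tilde O(L\nu)$.*

Our aim is to evaluate batches quickly. For $\alpha>1$, consider the following statement.

> $(E_\alpha)$: In every Monge grid, every batch of a passage matrix can be evaluated in time $\tilde O(\nu^\alpha)$.

Running the usual dynamic program once per entry proves $(E_3)$. We will show that any such algorithm yields a faster one. The first step is that a thin strip costs little more than a small square.

**Lemma 4.** *Assume $(E_\alpha)$ and let $1\le k\le\nu$. In $\tilde O(k\nu)$ time we can cut the grid into $\tilde O(k)$ vertical strips of $O(\nu/k)$ columns each, with the following property. For any strip $S$ and interval $I$ of levels, we can find in $\tilde O(\nu)$ time a set $Z(S,I)\subseteq I$, containing both ends of $I$, such that:*

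*(a) An optimal path that starts in $S$ at height at most $\min I$ and ends at height at least $\max I$ has no horizontal edge at a level in $I\setminus Z(S,I)$.*

*(b) In $S\times I$, a batch from the bottom to the top takes time $\tilde O(\nu+(\nu/k)^\alpha)$. So does a batch from the bottom to the points of the right side with heights in $Z(S,I)$.*

Reflection gives the corresponding lemma for horizontal strips.

**Proposition 5.** *For $\alpha>1$, statement $(E_\alpha)$ implies $(E_{\alpha'})$, where $\alpha'=\alpha-(\alpha-1)^3/\alpha^2$.*

*Proof.* We proceed in two stages, with different values of $k$. In each stage, cut the grid in both directions by Lemma 4. Group the pairs of the batch by the strips containing their source and their sink. Since the batch is monotone, there are only $\tilde O(k)$ groups.

**Left to top.** Consider a group with source heights in $[y^-,y]$ and sink abscissae in $[x,x^+]$. Apply (4) with $s=(x_0,y)$ and $t=(x,y_q)$. Lemma 2 and its reflection give the first term for the whole group in $\tilde O(\nu)$ time. The second term is an entry of the product of three passage matrices:

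1. left to right in $[x_0,x]\times[y^-,y]$;
2. left to top in $[x,x^+]\times[y^-,y]$;
3. bottom to top in $[x,x^+]\times[y,y_q]$.

Use Lemma 3(b), with Lemma 4(b) for the outer factors and $(E_\alpha)$ for the middle one. The total time over all groups is $\tilde O(k(\nu+(\nu/k)^\alpha))$. Taking $k=\nu^{1-1/\alpha}$, we conclude that left-to-top batches in any Monge grid take time $\tilde O(\nu^\beta)$, where $\beta=2-1/\alpha$.

**Bottom to right.** Consider a group with sources in the vertical strip $S=[x^-,x]$ and sinks in the horizontal strip $[y,y^+]$. Let $(x,r)$ be the first point with abscissa $x$ on an optimal path.

If $r>y$, the path is accounted for by the product of:

1. bottom to top in $S\times[y_0,y]$;
2. bottom to right in $S\times[y,y^+]$;
3. left to right in $[x,x_p]\times[y,y^+]$.

We evaluate this product as before.

If $r\le y$, then $(x,r)$ is either the source or the end of a horizontal edge. Hence $r\in Z(S,[y_0,y])$ by Lemma 4(a). In the same way, the last point $(c,y)$ of the path at level $y$ has $c\in Z^*$, where $Z^*$ is the set given by the reflected lemma for the interval $[x,x_p]$. The path is therefore accounted for by the product of:

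1. bottom to right in $S\times[y_0,y]$, restricted to exits in $Z(S,[y_0,y])$;
2. left to top in $[x,x_p]\times[y_0,y]$;
3. bottom to right in $[x,x_p]\times[y,y^+]$, restricted to entries in $Z^*$.

Lemma 4(b) handles the outer factors, and the first stage handles the middle one. For each pair, the larger of the two products equals $W$.

**Remaining cases.** For a bottom-to-top pair with source in $S=[x^-,x]$, Lemma 4(b) applies directly if the sink is also in $S$. Otherwise an optimal path first reaches abscissa $x$ at a height in $Z(S,Y)$, and continues as a left-to-top path. This is a product of two factors that we can already handle. Left-to-right batches follow by reflection.

Each group of the second stage costs $\tilde O(\nu^\beta+(\nu/k)^\alpha)$. Taking $k=\nu^{1-\beta/\alpha}$ gives the exponent
$$1+\beta-\beta/\alpha=3-3/\alpha+1/\alpha^2=\alpha'.$$
Since $\beta<\alpha$, we have $\beta<\alpha'$, so this exponent covers left-to-top batches too. $\square$

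We have $1<\alpha'<\alpha$, and the only fixed point of $\alpha\mapsto\alpha'$ is $1$. Iterating from $\alpha=3$ a finite number of times therefore proves $(E_\alpha)$ for each fixed $\alpha>1$. Algorithm 1 puts the pieces together.

> **Algorithm 1: Inference for a piecewise Monge loss.**
>
> 1. Sort the scores and prepare constant-time access to $H$.
> 2. Cut $w$ into blocks whose side is the least power of two that is at least $m$. Recursively split every uncertified block of side greater than one into four.
> 3. Set $V=0$ on both axes. Visit the initial blocks in increasing order. Visit the children of a split block in the order lower left, lower right, upper left, upper right.
> 4. In each unsplit block, use Lemma 3(a) to compute $V(t)=\max_s\{V(s)+W(s,t)\}$ for all exit points $t$, where $s$ ranges over the entry points. Transpose the block first if $-g$ is the Monge matrix.
> 5. Trace the maximizers back from $(P,N)$, recovering the path inside each block by Lemma 2.

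### 3.4 Computational Complexity

**Theorem 6.** *Fix $\varepsilon>0$. For every piecewise Monge loss and every real $\lambda$, problem (1) can be solved exactly and deterministically in time $O(n\log n+nm^\varepsilon)$. In particular, this holds for $\Delta_{AP}$. For $\Delta_{NDCG}$, it can also be solved in time $O(n\log^2n)$.*

No comparable result holds for all QS-suitable losses, even when (M2) is granted.

**Theorem 7.** *Suppose that an algorithm accesses the loss by evaluating $w_{ij}$ or $K(x,y)$. If it solves (1) with $\lambda=-1$ for every QS-suitable loss, with probability at least $2/3$, then it makes $\Omega(PN)$ evaluations in the worst case.*

## 4 Discussion

The two signs of the inference problem are tractable for different reasons. Loss-augmented inference relies on the monotonicity of the swap costs, which Theorem 7 shows to be of no use after a change of sign. Our algorithm relies on their mixed second differences, and solves the loss-diminished problem for AP in almost-linear time.

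The results are theoretical, and we report no experiments. The sweep for NDCG is simple, but the constants for AP grow rapidly as $\varepsilon$ decreases. We leave open whether $m^\varepsilon$ can be replaced by a power of $\log m$.

## Appendix

### A Proofs of the Key Observations

**Proof of Observation 1.** At the levels strictly between $z$ and $z'$, the function $c_a$ lies strictly below its chord. So does $C_i$ for every $i\ge a$, because $c_i-c_a$ is convex.

Choose $\theta$ uniformly in $(z,z')$. Replace each height $h\in(z,z')$ by $z'$ if $h>\theta$, and by $z$ otherwise. The result is a path with the same endpoints. The expected weight of each changed edge is the value of its chord at $h$. If any edge is changed, the expected weight thus strictly increases, contradicting optimality. $\square$

The other two observations share an exchange argument.

**Lemma 8.** *For columns $a\le i\le b$, let $h_i^-<y\le h_i^+$, where $h^-$ and $h^+$ are nondecreasing. Suppose that $y$ is a contact level of column $i$ on $\{h_i^-,y,h_i^+\}$ for each $i$, and that*
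$$\sum_{i=l}^b\big(C_i(y)-C_i(h_i^-)\big)<0\qquad(a\le l\le b).\tag{5}$$
*Then $\sum_{i=a}^b\big(C_i(h_i^+)-C_i(y)\big)<0$, unless every $h_i^+$ equals $y$.*

*Proof.* The ratios $\rho_i=(h_i^+-y)/(y-h_i^-)$ are nonnegative and nondecreasing. The contact property gives
$$C_i(h_i^+)-C_i(y)\le\rho_i\big(C_i(y)-C_i(h_i^-)\big).$$
Put $\rho_{a-1}=0$. The sum of the right-hand sides is the combination of the sums (5) with coefficients $\rho_l-\rho_{l-1}\ge0$. It is negative unless all $\rho_i$ vanish. $\square$

**Proof of Observation 2.** Splitting each height $h$ into $\min(h,y)$ and $\max(h,y)$ proves the inequality "$\le$".

For the converse, take a highest optimum $h^-$ for $Q_{\le y}$ and any optimum $h^+$ for $Q_{\ge y}$. The columns with $h_i^-<y$ form a prefix $a,\dots,b$ of the range, possibly empty. Raising $h_l^-,\dots,h_b^-$ to $y$ is feasible, so it strictly loses weight. This is (5).

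By Lemma 8, $h^+$ equals $y$ on this prefix, since otherwise lowering it to $y$ there would gain weight. Following $h^-$ on the prefix and $h^+$ afterwards attains $\Gamma(Q_{\le y})+\Gamma(Q_{\ge y})$. $\square$

**Proof of Observation 3.** Both terms in (4) are at most $W(s',t')$, the first by the Monge inequality. Let $\pi$ be an optimal path from $s$ to $t$, and let $\pi'$ be a highest optimal path from $s'$ to $t'$. If they meet, exchanging tails shows that the first term equals $W(s',t')$. If $\pi'$ meets the corner region, the second term does.

Suppose that neither happens. Then $x>x_0$, and $\pi'$ reaches abscissa $x$ along a horizontal edge at a level $r>y$. Write $\pi_i,\pi_i'$ for the heights in column $i$, and let $1,\dots,b$ be the columns with $\pi_i'<r$. We have $b\ge1$, since otherwise $\pi'$ passes through $s$. The path $\pi'$ starts below $\pi$, never meets it, and contains $(x_b,r)$. Hence $\pi_b>r$.

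For each $i\le b$, the part of $\pi'$ starting at $(x_{i-1},\pi_i')$ is optimal and has a horizontal edge at level $r$. By Observation 1, $r$ is a contact level of column $i$ on $[\pi_i',y_q]$. Raising $\pi_l',\dots,\pi_b'$ to $r$ is feasible, so it strictly loses weight.

Lemma 8 therefore applies at level $r$, with $h_i^-=\pi_i'$ and $h_i^+=\max(\pi_i,r)$. It says that replacing $\pi_i$ by $\min(\pi_i,r)$ for $i\le b$ strictly increases the weight of $\pi$. Since $r>y$, the result is still a path from $s$ to $t$. This is a contradiction. $\square$

### B Justification of the Sweep

**Proof of Lemma 2.** We maintain a set $Z$ of levels containing $y_0$ and $y_q$. After step $i$ we also have a nondecreasing concave function $U_i$ on $Z$ such that, for all $e\ge i$,
$$W(s,(x_e,y_q))=\max_{h_i\le\dots\le h_e\text{ in }Z}\Big\{U_i(h_i)+\sum_{l=i+1}^eC_l(h_l)\Big\}.\tag{6}$$
Initially $Z=Y$ and $U_0=0$. The *bend* of a function at an interior level of $Z$ is its slope to the next level minus its slope from the previous one. For fixed neighbors, the bend of $c_l$ is nondecreasing in $l$.

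**Correctness.** In step $i$, put $f=U_{i-1}+C_i$. Since $U_{i-1}$ is nondecreasing, (6) holds with $f$ in place of $U_i$.

Suppose that $f$ has positive bend at $y$. As $U_{i-1}$ is concave, $C_i$ has positive bend at $y$, and hence so does every later $C_l$. If a sequence of heights uses $y$, we can move all occurrences of $y$ together to either neighbor, and one of the two moves gains weight. We may therefore delete $y$ from $Z$. This keeps $U_{i-1}$ concave.

Repeat until $f$ is concave. Let $r_i$ be a maximizer of $f$, and *flatten* $f$ by setting $U_i(y)=f(\min(y,r_i))$. This preserves (6). The answer for $(x_i,y_q)$ is $f(r_i)$. Unwinding the recursion shows that the heights $h_i=\min(r_i,\dots,r_e)$ give an optimal path to $(x_e,y_q)$.

**Running time.** Keep $Z$ in a balanced tree. The current function $\varphi$, which is $f$ or $U_i$, consists of pieces of the form $\text{const}+H(x_i,y)-H(x_l,y)$. Flattening replaces everything above $r_i$ by one piece, so we can store the pieces in a stack and evaluate $\varphi$ by binary search. Finding $r_i$ takes $O(\log^2\nu)$ time.

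It remains to detect positive bends. To *inspect* an interior level $y$ in step $i$, we do the following.

- If $\varphi$ has positive bend at $y$, delete $y$.
- Otherwise, if $c_i$ has nonpositive bend at $y$, mark $y$ *cold*. Set its alarm for the first $l>i$ at which $c_l$ has positive bend there.
- Otherwise, mark $y$ *hot*. Set its alarm for the first $l>i$ at which $\varphi+C_{i+1}+\dots+C_l$ has positive bend there.

Both conditions are monotone in $l$, and the sum telescopes. An alarm can thus be found, or seen not to exist, by binary search. We keep the hot levels in a second balanced tree.

All levels are inspected in step 1. A level is inspected again when its alarm rings or a neighbor is deleted. After flattening, we also inspect all hot levels $y\ge r_i$.

No positive bend is missed. A cold level cannot acquire one before its alarm, since every $U_l$ is concave. The alarm of a hot level is exact unless a flattening changes its bend, which requires $y\ge r_i$.

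Now consider a level while its two neighbors stay fixed. It turns from cold to hot at most once, and is deleted when a hot alarm rings. If it is hot and strictly above $r_i$, its bend is zero after flattening, so its alarm rings in step $i+1$. Apart from one inspection of $r_i$ per step, there are thus $O(1)$ inspections per triple of consecutive levels. Only $O(\nu)$ such triples ever occur, and the total time is $O(\nu\log^2\nu)$. $\square$

### C Products and Strips

**Missing entries.** In the bottom-to-top matrix there is no path from abscissa $x$ to abscissa $x'<x$. Give this entry the value $-M(x-x')$, where $M$ is a formal infinitely large number. The diagonal entries are zero. An adjacent $2\times2$ submatrix on or below the diagonal then satisfies the Monge inequality with equality. One that straddles the diagonal satisfies it because $M$ is large. The left-to-right matrix is completed by reflection. The added entries never attain a maximum for which a real path is available.

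**Proof of Lemma 3.** (a) The least maximizer $u$ of $V(u)+A_1(u,v)$ is nondecreasing in $v$. Scan the allowed range of $u$ for the median $v$, split the range at the least maximizer, and recurse on both sides. The entries read at one depth of the recursion form a batch.

(b) Consider the value $\sum_lA_l(u_{l-1},u_l)$ of a sequence of indices. By the Monge inequality, replacing two sequences by their coordinatewise minimum and maximum does not decrease their total value. Hence every pair $(u_0,u_L)$ has a least optimal sequence, and this sequence is nondecreasing along a batch.

Find it for the median pair of the batch by $L$ applications of (a), backtracking through least maximizers. Split the allowed range of every index at this sequence, and recurse. At a given depth, the ranges of the subproblems are in increasing order and overlap only at endpoints. Running these subproblems in lockstep lets us concatenate their batches. There are $O(\log\nu)$ depths, each using $O(\log\nu)$ batches per factor. $\square$

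**Proof of Lemma 4.** Consider the dyadic intervals of levels, taken by index, with adjacent intervals sharing an endpoint. Their total size is $O(\nu\log\nu)$. Let
$$e(i)=\sum_{J\text{ dyadic}}|Z_J(i)|.$$
This function is nonincreasing by (3). One value takes $\tilde O(\nu)$ time to compute by upper convex hulls.

**Choice of strips.** Start a strip at the first unused column $a$. End it at the last column $b$ with $b-a\le\nu/k$ and $e(a)-e(b)\le\nu/k$, found by binary search. Every strip but the last has more than $\nu/k$ columns or satisfies $e(a)-e(b+1)>\nu/k$. There are therefore $O(k\log\nu)$ strips.

Let $S$ have columns $a,\dots,b$. The case of a single level is trivial, so write $I$ as a union of $O(\log\nu)$ consecutive dyadic intervals $J$. Define $Z(S,I)=\bigcup_JZ_J(a)$. Part (a) follows from Observation 1.

**Reduction to one dyadic interval.** For (b), group the pairs by the interval $J$ containing the height of the sink. Each group is a batch of a product of $O(\log\nu)$ passage matrices, one for each interval traversed. By Lemma 3(b), it suffices to treat one rectangle $S\times J$, with sources on the bottom and sinks at heights in $Q=Z_J(a)$. By Observation 1, we may discard the levels outside $Q$.

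**Separating the exceptional levels.** Put $R=Z_J(b)$ and $E=Q\setminus R$, so that $|E|\le\nu/k$. By (3), each level in $R$ is a contact level of every column of $S$. Let $A\subseteq R$ consist of the ends of $J$ and the nearest levels of $R$ below and above each level of $E$. Then $|A\cup E|=O(\nu/k)$.

Fix a pair with abscissae $x\le x'$ and sink height $r$. Write $\Gamma_r(B)=\Gamma(B_{\le r})$, taken over the columns between $x$ and $x'$. The desired value is $\Gamma_r(Q)+H(x',\min J)-H(x,\min J)$. We claim that
$$\Gamma_r(Q)=\Gamma_r(R)+\Gamma_r(A\cup E)-\Gamma_r(A).\tag{7}$$

By Observation 2, all four terms split into sums over the intervals between consecutive levels of $A$, truncated at $r$. On an interval with no level of $E$, the set $Q$ agrees with $R$ and $A\cup E$ agrees with $A$. On any other interval, $Q$ agrees with $A\cup E$ and $R$ agrees with $A$. So (7) holds interval by interval.

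Up to known offsets, the last two terms of (7) are passage values in Monge grids of size $O(\nu/k)$, with the sink heights rounded down. Rounding preserves the order of the batch. By $(E_\alpha)$, these terms take $\tilde O((\nu/k)^\alpha)$ time in total.

**The remaining term.** Write $R=\{v_0<v_1<\cdots\}$ and $G_j(z)=H(z,v_j)-H(z,v_{j-1})$. Observation 2 gives
$$\Gamma_r(R)=\sum_{j\ge1:\ v_j\le r}\Big(G_j(x')-\min_{z\in X\cap[x,x']}G_j(z)\Big).\tag{8}$$
Every $C_i$ in the strip is concave on $R$. Thus, for $z<z'$, the quotient $(G_j(z')-G_j(z))/(v_j-v_{j-1})$ is nonincreasing in $j$. It follows that the leftmost minimizer of $G_j$, over any fixed set of abscissae, is nondecreasing in $j$.

Build a balanced binary tree on the abscissae of $S$. At each node, store the runs of indices $j$ that have the same leftmost minimizer within that node, together with prefix sums of the minima. The sum over any part of a run telescopes to a difference of two values of $H$. A node's list is a prefix of its left child's list followed by a suffix of its right child's list, and binary search finds the switch. The tree is built in $\tilde O(\nu)$ time.

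An interval $[x,x']$ is a union of $O(\log\nu)$ nodes. Each supplies the leftmost minimizer for an interval of indices $j$, and binary searches find these intervals. The prefix sums then give (8) in $\tilde O(1)$ time per pair. $\square$

### D Properties of $\Delta_{AP}$ and $\Delta_{NDCG}$

**Proof of Proposition 1.** Both losses satisfy (C1) by [1].

For AP, put $t=i+j$. Then $w_{i,j+1}-w_{ij}=-2i/\big(P(t-1)t(t+1)\big)$, and so
$$w_{i+1,j+1}-w_{i+1,j}-w_{i,j+1}+w_{ij}=\frac{2(2i-j+1)}{P(t-1)t(t+1)(t+2)}.$$
The sign is constant on each side of the line $j=2i+1$. This line meets $O(n/s)$ aligned blocks of side $s$, which proves (M1). For (M2), let $\eta_t=\sum_{l\le t}1/l$. Telescoping in $j$ gives
$$K(x,y)=\frac1P\sum_{i\le x}\Big(1-\frac i{i+y}\Big)=\frac yP(\eta_{x+y}-\eta_y).$$

For NDCG, the identity $D(t)=\ln2\int_0^\infty(1+t)^{-u}\,du$ shows that $D'''<0$. Hence $D(t-1)-D(t)$ is convex. A convex function of $i+j$ is Monge, which proves (M1). Finally, $K(x,y)=\sum_{i\le x}(D(i)-D(i+y))/D_*$ is obtained from prefix sums of $D$. $\square$

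### E Computational Complexity

**Proof of Theorem 6.** Prefix sums of the sorted scores and (M2) give constant-time access to $H$.

In Algorithm 1, each entry point of a block lies on an axis or is an exit point of an earlier block. Every path from the origin to an exit point passes through an entry point of that block and then stays inside the block. By induction, $V(t)=W((0,0),t)$ at all exit points. The recovered path therefore maximizes (2).

By (M1), there are $O(n/s)$ unsplit blocks of side $s$, for each power of two $s<2m$. By $(E_{1+\varepsilon/2})$ and Lemmas 2 and 3(a), each takes $O(s^{1+\varepsilon})$ time, including path recovery. Summing over $s$ gives $O(nm^\varepsilon)$, and sorting adds $O(n\log n)$.

For NDCG, the whole grid or its transpose is Monge, so one application of Lemma 2 suffices. $\square$

#### E.1 Lower Bound on Complexity

**Proof of Theorem 7.** Choose $(x^*,y^*)$ uniformly from $\{1,\dots,P\}\times\{1,\dots,N\}$. Let $e$ be the matrix whose prefix sum $\sum_{i\le x,j\le y}e_{ij}$ is $1$ at $(x^*,y^*)$ and $0$ elsewhere. Its entries lie in $\{-1,0,1\}$. For a scale $\tau>0$, set
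$$w_{ij}=\tau\big(2(N-j+1)-e_{ij}\big),\qquad\delta_j(i)=\sum_{l=i}^Pw_{lj}.$$
The swap costs are positive and nonincreasing in $j$, so this loss is QS-suitable. For small $\tau$ its values lie in $[0,1]$.

Take $s_i^+=0$ and $s_j^-=\tau PN(N-j+1)$. Then $g=\tau e$, so $H$ equals $\tau$ at $(x^*,y^*)$ and vanishes elsewhere. A path is optimal exactly when one of its maximal horizontal segments ends at $(x^*,y^*)$. Any fixed path has at most $m$ such segments.

Each $w_{ij}$ is determined by four values of $K$, so we may assume that the algorithm only evaluates $K$. Such an evaluation returns a value known in advance unless it is made at $(x^*,y^*)$. A deterministic algorithm making $T$ evaluations thus succeeds with probability at most $(T+m)/(PN)$. Averaging over the random choices gives the same bound for a randomized algorithm. Success probability $2/3$ requires $T\ge\frac23PN-m$, which is at least $PN/6$ when $\max(P,N)\ge2$. $\square$

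## References

[1] P. Mohapatra, M. Rolínek, C. V. Jawahar, V. Kolmogorov and M. P. Kumar. Efficient optimization for rank-based loss functions. In *CVPR*, 2018. arXiv:1604.08269.

[2] Y. Yue, T. Finley, F. Radlinski and T. Joachims. A support vector method for optimizing average precision. In *SIGIR*, 2007.

[3] S. Chakrabarti, R. Khanna, U. Sawant and C. Bhattacharyya. Structured learning for non-smooth ranking losses. In *KDD*, 2008.

[4] D. McAllester, T. Hazan and J. Keshet. Direct loss minimization for structured prediction. In *NIPS*, 2010.

[5] Y. Song, A. G. Schwing, R. S. Zemel and R. Urtasun. Training deep neural networks via direct loss minimization. In *ICML*, 2016. arXiv:1511.06411.

[6] K. Gimpel and N. A. Smith. Structured ramp loss minimization for machine translation. In *NAACL*, 2012.

[7] A. Apostolico, M. J. Atallah, L. L. Larmore and S. McFaddin. Efficient parallel algorithms for string editing and related problems. *SIAM Journal on Computing*, 19, 1990.

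[8] A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2, 1987.

[9] M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid and E. Silverman. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 26, 1955.

[10] J. B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23, 1975.
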